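# Personalized Tucker Monitoring: Minimax Detection Delays for Shared, Personalized and Drifting Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Tucker decomposition was proposed in part to detect anomalies in tensor streams faster. We determine how fast detection can be. We assume Gaussian noise, known global factors, comparable mode dimensions tending to infinity, and fixed local ranks that admit a balanced core, as equal ranks do. The core and each factor of the anomaly may be shared across frames or chosen anew in every frame. Under an explicit signal-strength condition, we obtain the minimax delay with its exact constant for every such pattern. The in-control run length need only be much longer than the delay. For fully personalized anomalies of order at least three, we locate a critical energy at which the delay jumps by a power of the dimension. At constant fractions of that energy and superpolynomial run lengths, a sum-of-squares chart is optimal. We also solve the problem for factors with autoregressive drift, at exponential run lengths. The results are information-theoretic, and the general optimal chart is not claimed to be computationally efficient.

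*Keywords:* Tucker decomposition, Personalization, Quickest change detection, Minimax delay

## 1 Introduction

Streams of images and multichannel profiles are often monitored through a low-rank tensor model. Hu, Shi, Kontar and Yan (2023) introduced `perTucker`, which splits such data into a global component and a local component that is orthogonal to it in at least one mode. One of their main motivations is that an anomaly should be found sooner once the global component is removed. They support this with a solar flare study. Their theory concerns the fitting algorithm and does not address detection.

A control chart is judged by its detection delay at a given in-control average run length (ARL) $\gamma$. For a sustained shift of size $\lambda$ in fixed dimension, the best delay is asymptotically $2\log\gamma/\lambda^2$ (Lorden, 1971). This benchmark misses two features of the personalized model. First, the local factors usually contain many more than $\log\gamma$ unknown parameters. Second, they need not stay fixed. In the tonnage study of Hu et al., a fault keeps its factors while its core changes from sample to sample. In their solar study, every frame has its own local factors.

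We find the benchmark that accounts for both features. Let $n_0$ count the entries of the local core, and let $n_k$ count the entries of the $k$th local factor after the global directions are removed. Let $\mathcal S$ index the parts shared across frames and $\mathcal P$ the personalized parts. With $h(q)=-q-\log(1-q)$, define

$$
\Delta=\inf_{q\in[0,1)^{K+1}}
\frac{2\log\gamma+\sum_{k\in\mathcal S}n_kh(q_k)}
{\big[\lambda^2\prod_{k=0}^Kq_k-\sum_{k\in\mathcal P}n_kh(q_k)\big]_+}.
\tag{1}
$$

Theorem 1 shows that $\Delta$ is the minimax delay, up to rounding and a factor $1+o(1)$. It assumes Gaussian noise, known global factors, fixed balanced ranks, comparable growing dimensions, and a denominator that can reach a constant fraction of $\lambda^2$.

The number $q_k$ can be read as the accuracy with which a chart learns part $k$. Learning a shared part is paid for once, in the numerator. Learning a personalized part is paid for in every frame, in the denominator.

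Two further theorems extend the picture. Theorem 2 treats fully personalized anomalies of order at least three that are too weak for the denominator to be positive. Theorem 3 treats factors that drift between the shared and personalized extremes.

Sec. 2 reviews earlier work. Sec. 3 gives the model, the chart and the theorems. Sec. 4 evaluates the delay in three monitoring scenarios, and Sec. 5 lists what remains open.

## 2 Literature Review

Tensor monitoring methods usually separate a structured background from an anomaly and then chart the anomaly. Examples include Yan et al. (2018), Hu et al. (2023) and Bisheh et al. (2026).

In sequential analysis, Lorden (1971) and Lai (1998) established information bounds for a fixed model as $\gamma\to\infty$. We use Lai's reduction from a stopping time to a test on one window. Unnikrishnan et al. (2011) and Molloy and Ford (2017) built robust charts from least favorable distributions, and our chart follows that idea. In growing dimension, Chan (2017) found sharp delays for sparse mean changes, and Chen, Wang and Samworth (2022) gave delay bounds that adapt to sparsity. The closest low-rank work is that of Xie, Xie and Moustakides (2020). They obtain first-order optimality for an emerging covariance spike in vector data, with the dimension fixed.

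Much more is known about a single noisy tensor. Thresholds and tests for a rank-one spike are studied by Lesieur et al. (2017), Perry et al. (2020), Jagannath et al. (2020) and Azaïs et al. (2026). At rank one, the in-control value of the `perTucker` statistic is the Gaussian injective norm (Dartois and McKenna, 2024; Bates and Sohn, 2025).

Barbier, Macris and Miolane (2017) computed mutual information by treating one factor at a time. Chen, Mourrat and Xia (2022) obtained a general finite-rank formula through convexity. Lemma 3.3 below is a finite-sample relative of the first approach. Proposition 2 combines one half of the second, which we reprove for our priors, with a rearrangement inequality.

These information formulas concern a specified prior. A minimax chart must handle every core and every admissible sequence of factors, over windows of unbounded length. To our knowledge, sharp delays for low-rank anomalies in growing dimension have not been obtained before, even for matrices.

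## 3 Model Development

Sec. 3.1 fixes notation and Sec. 3.2 formulates the problem. Sec. 3.3 constructs the chart, Sec. 3.4 states the delay theorems, and Sec. 3.5 comments on their use. Proofs are in the Appendix.

### 3.1 Preliminary

**Notation.** Write $[\![\mathcal C;V_1,\dots,V_K]\!]=\mathcal C\times_1V_1\cdots\times_KV_K$. Norms are Frobenius norms unless marked otherwise, and *energy* means squared norm. The letters $c,C$ denote positive constants that do not depend on the dimension.

A *Haar* matrix is uniformly distributed among matrices with orthonormal columns. Put $\operatorname{polar}(G)=G(G^\top G)^{-1/2}$. If $G$ is $d\times l$ with independent $N(0,1/d)$ entries and $l$ is fixed, then $\operatorname{polar}(G)$ is Haar, and $\|G-\operatorname{polar}(G)\|\to0$ in every $L^p$.

An *AR($\rho$) sequence* starts from such a matrix $G_1$ and follows $G_{t+1}=\rho G_t+\sqrt{1-\rho^2}\,G_t'$, where the $G_t'$ are independent copies of $G_1$. Its temporal correlation matrix is $\Sigma_\rho=(\rho^{|t-u|})_{t,u}$.

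**Gaussian channels.** For a random signal $\theta$ and independent standard Gaussian noise $Z$, let

$$
\mathsf F(\theta)=\mathrm{KL}(\theta+Z\,\|\,Z),\qquad
L(y)=\mathbb E\exp\big(\langle y,\theta\rangle-\|\theta\|^2/2\big).
$$

A bar denotes a posterior mean. All our signals have finite moments of every order. An *orbit prior* is the uniform law on an orbit of a compact group of orthogonal maps.

**Lemma 3.1 (standard facts).**

(a) On positive semidefinite matrices, $H\mapsto\mathsf F(H^{1/2}z)$ is convex. Its gradient is $\frac12\mathbb E\bar z\bar z^\top$, which increases with $H$. If a subvector $x$ is observed separately as $\sqrt\tau\,x+Z$, then $\frac{d}{d\tau}\mathbb E\|\bar x\|^2=\mathbb E\|\operatorname{Cov}(x\mid\text{data})\|^2$.

(b) Under any coupling, $|\mathsf F(\theta)-\mathsf F(\theta')|\le\|\theta-\theta'\|_{L^2}\max(\|\theta\|_{L^2},\|\theta'\|_{L^2})$.

(c) A law with second-moment matrix $I+A$ has divergence at least $\frac12[\operatorname{tr}A-\log\det(I+A)]$ from $N(0,I)$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$.

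(d) If $\|\theta\|^2\le E$, then $\log L$ is convex and $\sqrt E$-Lipschitz. For an orbit prior, $\log L(\theta+Z)-\mathsf F(\theta)$ is sub-Gaussian with variance proxy $E$.

For (a), see Guo et al. (2005), Palomar and Verdú (2006) and Reeves et al. (2018). Integrating the gradient along the segment from $\theta$ to $\theta'$ gives (b). Part (c) is the Gaussian maximum-entropy bound. In (d), the gradient of $\log L$ is a posterior mean. For an orbit prior, the conditional law of $\log L(\theta+Z)$ does not depend on $\theta$, so Gaussian concentration applies.

### 3.2 Motivation & formulation

We observe frames of size $I_1\times\cdots\times I_K$,

$$
\mathcal Y_t=[\![\mathcal C_{G,t};U_1,\dots,U_K]\!]+\mathbf 1\{t\ge\nu\}\,\mathcal L_{t-\nu+1}+\mathcal Z_t,
\qquad
\mathcal L_t=[\![\mathcal C_t;V_{1,t},\dots,V_{K,t}]\!].
$$

The noise entries are independent $N(0,1)$. The orthonormal global factors $U_k\in\mathbb R^{I_k\times g_k}$ are known, and the global cores are arbitrary. The onset $\nu$ is unknown. Each local factor $V_{k,t}$ has $l_k$ orthonormal columns. As in `perTucker`, $U_k^\top V_{k,t}=0$ for $k$ in a nonempty set $\mathcal K$.

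Put $d_k=I_k-g_k$ for $k\in\mathcal K$ and $d_k=I_k$ otherwise, and let

$$
n_0=l_1\cdots l_K,\qquad n_k=d_kl_k,\qquad \kappa=\log\gamma .
$$

Projecting the modes in $\mathcal K$ onto the complements of the $U_k$ removes the global component and preserves the anomaly. When the global cores vanish, the discarded coordinates are independent noise. For both upper and lower bounds we may therefore work in format $d_1\times\cdots\times d_K$ with no global component, provided randomized charts are allowed.

We use two assumptions.

* **(A)** The order $K\ge2$ and the ranks $l_k$ are fixed, and $d_k\asymp d\to\infty$.
* **(B)** There is a *balanced core*, that is, a core $\mathcal C^\circ$ with $\mathcal C^\circ_{(k)}\mathcal C^{\circ\top}_{(k)}=I/l_k$ for every $k$.

For equal ranks, the normalized diagonal core is balanced. Only the lower bounds on the delay use (B).

**Class I: shared and personalized parts.** Partition $\{0,\dots,K\}$ into $\mathcal S$ and $\mathcal P$, where index $0$ is the core. Parts in $\mathcal S$ are arbitrary but constant in time. Parts in $\mathcal P$ are arbitrary sequences. The average energy is at least $\lambda^2$:

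$$
\sum_{t\le u}\|\mathcal C_t\|^2\ge u\lambda^2\quad\text{for every }u\ge1. \tag{2}
$$

**Class II: drifting factors.** Fix $\rho_1,\dots,\rho_K\in[0,1]$. Factor $k$ is shared if $\rho_k=1$ and personalized if $\rho_k=0$. Otherwise $V_{k,t}=\operatorname{polar}(G_{k,t})$ for an AR($\rho_k$) sequence that is independent of everything else. The cores are arbitrary, with $\|\mathcal C_t\|\ge\lambda$.

All arbitrary parts are chosen in advance. A chart is a stopping time $T$ whose in-control mean is at least $\gamma$ for every global component. Lorden's minimax delay is

$$
D=\inf_T\ \sup\ \operatorname{ess\,sup}\ \mathbb E\big[(T-\nu+1)_+\mid\mathcal Y_1,\dots,\mathcal Y_{\nu-1}\big].
$$

The supremum runs over onsets, global cores and anomalies in the class.

### 3.3 Personalized monitoring algorithm

Fix a window length $s$ and a design energy $E$. In Class I, let $\Omega$ be the set of $s$-frame anomalies that follow the pattern and have total energy $E$. In Class II, take $E=s\lambda^2$, and let $\Omega$ consist of the non-drifting parts, with every $\|\mathcal C_t\|=\lambda$. A prior on $\Omega$, together with the drift if there is one, defines a random signal $\theta=(\mathcal L_1,\dots,\mathcal L_s)$.

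> **Algorithm 1.**
> 1. Choose a prior on $\Omega$ that minimizes $\mathsf F(\theta)$, and let $L^\star$ be its likelihood ratio.
> 2. At each time $t\ge s$, evaluate $L^\star$ on the last $s$ projected frames.
> 3. Stop when $L^\star\ge2\gamma$.

A minimizer exists by compactness and Lemma 3.1(b). In control, Markov's inequality gives $\mathbb P(T\le t)\le t/(2\gamma)$, so the ARL is at least $\gamma$.

#### 3.3.1 The cost of an unknown factor

For $0\le\rho<1$ and $q,q'\in[0,1)$, put $w=\sqrt{(1-q)(1-q')}$ and

$$
j_\rho(q,q')=\min_{0\le r<1}\left\{
\frac{(1+\rho^2)(2-q-q')/2-2\rho rw}{1-\rho^2}-1-\log\frac{w(1-r^2)}{1-\rho^2}\right\}.
$$

For a profile $\mathbf q=(q_1,\dots,q_s)$, define

$$
J_\rho(\mathbf q)=\frac{h(q_1)+h(q_s)}2+\sum_{t<s}j_\rho(q_t,q_{t+1}).
$$

In particular, $J_0(\mathbf q)=\sum_th(q_t)$. For $\rho=1$, put $j_1=0$, let $J_1(\mathbf q)=h(q_1)$ for constant profiles, and let $J_1=\infty$ otherwise.

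**Lemma 3.2.** Let $\Sigma=\Sigma_\rho\otimes I_l$.

(a) If $H=\operatorname{diag}(H_1,\dots,H_s)\succeq0$ has $l\times l$ blocks, then for every $\mathbf q$,
$$\log\det(I+\Sigma H)\le\sum_t(1-q_t)\operatorname{tr}H_t+lJ_\rho(\mathbf q).$$

(b) Let $\rho<1$ and $0\preceq Q\prec I$. Let $q^a_t$ be the $a$th largest eigenvalue of the $t$th diagonal block of $\Sigma^{1/2}Q\Sigma^{1/2}$. Then $\operatorname{tr}h(Q)\ge\sum_{a=1}^lJ_\rho(\mathbf q^a)$.

(c) $J_\rho(\mathbf q)\ge\sum_tj_\rho(q_t,q_t)$.

The next lemma is the main tool. An unknown factor can be replaced by a known one, if the signal is shrunk and a price $J_\rho$ is paid. The rest of the signal may have any distribution.

**Lemma 3.3.** Let $G_1,\dots,G_s$ be a $d\times l$ AR($\rho$) sequence. Let $\Phi_1,\dots,\Phi_s$ be random matrices with $l$ columns, independent of that sequence, with $\sum_t\mathbb E\|\Phi_t\|^2\le E$. For every profile $\mathbf q$,

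$$
\mathsf F\big((G_t\Phi_t^\top)_t\big)\ge
\mathsf F\big((\sqrt{q_t}\,\Phi_t)_t\big)-\frac{dl}2J_\rho(\mathbf q)-\frac E{\sqrt d}.
$$

#### 3.3.2 The information in a window

For Classes I and II respectively, define

$$
\Psi(E,s)=\frac12\sup_q\Big[E\prod_{k=0}^Kq_k-\sum_{k\in\mathcal S}n_kh(q_k)-s\sum_{k\in\mathcal P}n_kh(q_k)\Big],
$$

$$
\psi_\rho(s)=\frac12\sup_{\mathbf q_1,\dots,\mathbf q_K}\Big[\lambda^2\sum_{t=1}^s\prod_{k=1}^Kq_{k,t}-\sum_{k=1}^Kn_kJ_{\rho_k}(\mathbf q_k)\Big].
$$

**Proposition 1.** Assume (A). Under every element of $\Omega$, the mean of $\log L^\star$ is at least $\Psi(E,s)-o(E)$ in Class I. In Class II with $\lambda\to\infty$, it is at least $\psi_\rho(s)-o(E)$. The errors are uniform in $s$, $E$ and the element of $\Omega$.

A balanced core with randomly oriented factors gives the converse. For $\rho_k=1$, take $V_{k,t}=X_k$, a Haar $d_k\times l_k$ matrix. For $\rho_k<1$, take a Haar $d_k\times sl_k$ matrix $X_k$ and set

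$$
V_{k,t}=X_k\big(\Sigma_{\rho_k}^{1/2}e_t\otimes I_{l_k}\big). \tag{3}
$$

The $X_k$ are independent. We also allow a mode to be *frozen*, meaning that its factor is deterministic.

**Proposition 2.** Fix $s$, the order, the ranks and a balanced core. Suppose $\lambda^2=O(d)$ and $d_k\asymp d\to\infty$ in the modes that are not frozen. Then $\theta=(\lambda[\![\mathcal C^\circ;V_{1,t},\dots,V_{K,t}]\!])_{t\le s}$ satisfies

$$
\mathsf F(\theta)\le\psi_\rho(s)+o(d).
$$

Frozen modes enter $\psi_\rho$ with $q_{k,t}=1$ and no cost.

### 3.4 Delay analysis of Algorithm 1

**Theorem 1.** Assume (A) and (B), and consider any pattern in Class I. Suppose that $\lambda\ge d^{-C}$, that $\gamma/(1+\Delta)\to\infty$, and that

$$
\sup_q\Big[\lambda^2\prod_{k=0}^Kq_k-\sum_{k\in\mathcal P}n_kh(q_k)\Big]\ge c\lambda^2 . \tag{4}
$$

For every $\varepsilon\in(0,1/2)$ and all large $d$,

$$
(1-\varepsilon)\lceil(1-\varepsilon)\Delta\rceil\le D\le(1+\varepsilon)\lceil(1+\varepsilon)\Delta\rceil .
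$$

Algorithm 1 attains the upper bound. In particular, $D/\Delta\to1$ whenever $\Delta\to\infty$.

When every part is personalized, condition (4) asks that $\lambda^2$ exceed

$$
\lambda_\star^2=\inf_{q\in(0,1)^K}\frac{\sum_{k=1}^Kn_kh(q_k)}{\prod_{k=1}^Kq_k}\asymp d
$$

by a constant factor greater than one. Below this energy, the delay has a different order.

**Theorem 2.** Assume (A) and (B). Let $K\ge3$, and let every part be personalized. If $cd\le\lambda^2\le(1-c)\lambda_\star^2$ and $\log\gamma/\log d\to\infty$, then

$$
D=(1+o(1))\,\frac{4\,d_1\cdots d_K\,\log\gamma}{\lambda^4}.
$$

A moving sum of the squared norms of the projected frames attains this delay.

For drifting factors, let $s_\rho(x)=\min\{s\ge1:\psi_\rho(s)\ge x\}$, and define the information rate

$$
\iota=\frac12\sup_{q\in[0,1)^K}\Big[\lambda^2\prod_{k=1}^Kq_k-\sum_{k=1}^Kn_k\,j_{\rho_k}(q_k,q_k)\Big].
$$

**Theorem 3.** Assume (A) and (B). Consider Class II with $\lambda^2\asymp d$ and $\log\gamma\ge cd$.

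(a) If $\iota\ge cd$, then for every $\varepsilon\in(0,1/2)$ and all large $d$,

$$
(1-\varepsilon)\,s_\rho\big((1-\varepsilon)\log\gamma\big)\le D\le(1+\varepsilon)\,s_\rho\big((1+\varepsilon)\log\gamma\big).
$$

Algorithm 1 attains the upper bound. If also $\log\gamma/d\to\infty$, then $D\sim\log\gamma/\iota$.

(b) If $\iota=o(d)$, then $Dd/\log\gamma\to\infty$.

The boundary $\iota=0$ is thus a tracking threshold. Beyond it, no chart accumulates evidence at a rate proportional to the energy of the anomaly.

### 3.5 Practical usage

The proof of Theorem 1 leaves a margin of order $E$ between the out-of-control mean of $\log L^\star$ and the control limit. This has two consequences for its upper bound.

First, the pattern need not be known. One may run the charts for all patterns that meet the hypotheses, raising each logarithmic limit by $(K+1)\log2$.

Second, the global factors may be estimated from earlier data. Suppose the largest principal angles of the estimates have sines $\delta_k\to0$, and

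$$
\sup_t\|\mathcal C_{G,t}\|\prod_{k\in\mathcal K}\delta_k=o(\lambda).
$$

The global component then leaks a norm $o(\sqrt E)$ into each window. The projected anomaly has relative distance $o(1)$ from an admissible one. By Lemma 3.1(d), raising the logarithmic limit by $o(E)$ preserves both the ARL and the delay bound.

## 4 Case Studies

We evaluate the theorems for $K=3$, $d_k=d$ and $l_k=l$, under their stated hypotheses. Since $y\mapsto h(e^y)$ is convex, factors of the same type may be given equal values of $q_k$.

### 4.1 A sustained shift

Let every part be shared, with $\lambda^2=o(d)$. Then

$$
D\sim\frac1{\lambda^2}\inf_q\frac{2\log\gamma+3dl\,h(q)}{q^3}.
$$

Lorden's value $2\log\gamma/\lambda^2$ is correct only when $\log\gamma\gg d$. When $\log\gamma=o(d)$, the delay is asymptotically $c_3dl/\lambda^2$, where $c_3=\min_q3h(q)/q^3\approx4.367$. In that range, accepting more false alarms brings no first-order gain in speed.

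### 4.2 A fault with fixed factors

Let only the core be personalized, with $\lambda$ fixed. This is the sharing pattern of the tonnage study. Optimizing over $q_0$ gives

$$
D\sim\inf_q\frac{2\log\gamma+3dl\,h(q)}{\lambda^2q^3-l^3\log(1+\lambda^2q^3/l^3)}.
$$

For $\log\gamma\gg d$, this reduces to the classical delay for a known Gaussian covariance spike.

### 4.3 An anomaly that moves in every frame

Let every part be personalized, with $\lambda^2\asymp d$. This is the sharing pattern of the solar study. At constant multiples above $c_3dl$, the delay has order $1+\log\gamma/d$. At constant multiples below, it has order $d\log\gamma$, and fitting a local Tucker component gives no first-order gain over summing squares. If one factor is shared, the energy required by (4) falls from about $4.367\,dl$ to $dl$.

## 5 Conclusion

For Gaussian tensor streams with known global factors and fixed balanced ranks, we have determined the minimax delay in the regimes of Theorems 1–3. Shared parts of an anomaly add a one-time cost. Personalized and drifting parts lower the rate at which evidence accumulates.

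Several questions remain open. We do not treat the critical energy itself, or Class I anomalies that violate (4) outside the setting of Theorem 2. For ranks with no balanced core, we have only the upper bounds. Finally, Algorithm 1 involves high-dimensional integrals, and the best delay achievable in polynomial time may be much longer.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Azaïs, J.-M., Dalmao, F., and De Castro, Y. (2026). The $t$-spacing test for a spiked tensor. arXiv:2611.37188.

Barbier, J., Macris, N., and Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.

Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. arXiv:2507.06522.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* 36.

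Bisheh, M. N., Liao, C.-Y., and Paynabar, K. (2026). Low-rank and structured sparse tensor decomposition for anomaly detection in multivariate functional data. arXiv:2610.06930.

Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* 45.

Chen, H.-B., Mourrat, J.-C., and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Chen, Y., Wang, T., and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. B* 84.

Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Dartois, S. and McKenna, B. (2024). Injective norm of real and complex random tensors I. arXiv:2404.03627.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

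Hu, J., Shi, N., Kontar, R. A., and Yan, H. (2023). Personalized Tucker decomposition: Modeling commonality and peculiarity on tensor data. arXiv:2309.03439.

Jagannath, A., Lopatto, P., and Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.

Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F., and Zdeborová, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42.

Molloy, T. L. and Ford, J. J. (2017). Misspecified and asymptotically minimax robust quickest change detection. *IEEE Trans. Signal Process.* 65.

Palomar, D. P. and Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 52.

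Perry, A., Wein, A. S., and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Reeves, G., Pfister, H. D., and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT*.

Unnikrishnan, J., Veeravalli, V. V., and Meyn, S. P. (2011). Minimax robust quickest change detection. *IEEE Trans. Inform. Theory* 57.

Xie, L., Xie, Y., and Moustakides, G. V. (2020). Sequential subspace change point detection. *Sequential Anal.* 39.

Yan, H., Paynabar, K., and Shi, J. (2018). Real-time monitoring of high-dimensional functional data streams via spatio-temporal smooth sparse decomposition. *Technometrics* 60.

# Appendix

It suffices to prove each asymptotic claim along some subsequence of every subsequence. We therefore assume, when convenient, that the ratios we use converge in $[0,\infty]$.

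## A Proof of Lemma 3.2

Let $\rho<1$. The matrix $\Sigma_\rho^{-1}$ is tridiagonal. For $s\ge2$, its diagonal is $(1,1+\rho^2,\dots,1+\rho^2,1)/(1-\rho^2)$, and its adjacent entries are $-\rho/(1-\rho^2)$. Also $\det\Sigma_\rho=(1-\rho^2)^{s-1}$.

Let $M(\mathbf q,\mathbf r)$ be the covariance of a Gaussian Markov chain with variances $1-q_t$ and adjacent correlations $r_t\in[0,1)$. Its determinant is $\prod_t(1-q_t)\prod_{t<s}(1-r_t^2)$. Substitution gives

$$
J_\rho(\mathbf q)=\min_{\mathbf r}\Big[\operatorname{tr}\big(\Sigma_\rho^{-1}M(\mathbf q,\mathbf r)\big)-\log\det\big(\Sigma_\rho^{-1}M(\mathbf q,\mathbf r)\big)-s\Big]. \tag{5}
$$

**(a)** Let $M=M(\mathbf q,\mathbf r)\otimes I_l$ at the minimizer in (5). Then

$$
\log\det\big(M(\Sigma^{-1}+H)\big)\le\operatorname{tr}\big(M(\Sigma^{-1}+H)\big)-sl ,
$$

which rearranges to the claim. For $\rho=1$, the determinant equals $\det(I+\sum_tH_t)$. Apply to each eigenvalue the scalar inequality

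$$
\log(1+x)\le(1-q)x+h(q),\qquad x\ge0. \tag{6}
$$

Equality holds in (6) at $x=q/(1-q)$.

**(b)** Put $M=\Sigma^{1/2}(I-Q)\Sigma^{1/2}$, so that

$$
\operatorname{tr}h(Q)=\operatorname{tr}(\Sigma^{-1}M)-\log\det(\Sigma^{-1}M)-sl .
$$

Write the diagonal blocks of $M$ as $M_t$ and the adjacent blocks as $M_t^{1/2}R_tM_{t+1}^{1/2}$, where $\|R_t\|_{\rm op}<1$. Since conditioning reduces Gaussian entropy,

$$
\log\det M\le\sum_t\log\det M_t+\sum_{t<s}\log\det(I-R_t^\top R_t).
$$

With singular values $\sigma_a$ in decreasing order, the von Neumann–Fan trace inequality gives

$$
\operatorname{tr}(M_t^{1/2}R_tM_{t+1}^{1/2})\le\sum_a\sigma_a(R_t)\sqrt{\sigma_a(M_t)\sigma_a(M_{t+1})}.
$$

Hence $\operatorname{tr}h(Q)$ is at least the sum over $a$ of the bracket in (5), evaluated at variances $\sigma_a(M_t)$ and correlations $\sigma_a(R_t)$. Since $\sigma_a(M_t)=1-q_t^{l+1-a}$, the claim follows.

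**(c)** The case $\rho=1$ is immediate. For $\rho<1$, the only term of $j_\rho(q,q')$ that is not additive in $q$ and $q'$ is $-\varphi(w)$, where

$$
\varphi(w)=\max_{0\le r<1}\Big[\frac{2\rho rw}{1-\rho^2}+\log(1-r^2)\Big].
$$

This function is convex and nondecreasing. The arithmetic–geometric mean inequality therefore gives $2j_\rho(q,q')\ge j_\rho(q,q)+j_\rho(q',q')$. Taking $r=\rho$ shows that $j_\rho(q,q)\le h(q)$. Summing over $t$ completes the proof. ∎

## B Proof of Lemma 3.3

Consider data of two kinds, all with independent standard noise:

* the first $i$ rows of $G_t\Phi_t^\top$, for all $t$;
* $a$ copies of $(\sqrt{q_t/d}\,\Phi_t)_t$.

Let $f(i,a)$ be the divergence of these data from noise. Using posterior means given these data, set

$$
p(i,a)=\frac1{2d}\sum_tq_t\,\mathbb E\|\bar\Phi_t\|^2\in\Big[0,\frac E{2d}\Big].
$$

The lemma compares $f(d,0)$ with $f(0,d)$. By Lemma 3.1(a),

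$$
0\le f(i,a+1)-f(i,a)\le p(i,a+1). \tag{7}
$$

Let $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_s)$ and $\Sigma=\Sigma_\rho\otimes I_l$. Row $i+1$ of the AR sequence is independent of $\Phi$ and of the current data. The next observed row therefore has conditional second-moment matrix

$$
I+\mathbb E[\Phi\Sigma\Phi^\top\mid\text{data}]/d\ \succeq\ I+\bar\Phi\Sigma\bar\Phi^\top/d .
$$

The function $A\mapsto\operatorname{tr}A-\log\det(I+A)$ is increasing on positive semidefinite matrices. Apply the chain rule for divergence, Lemma 3.1(c), and Lemma 3.2(a) with $H_t=\bar\Phi_t^\top\bar\Phi_t/d$. This gives

$$
f(i+1,a)-f(i,a)\ge p(i,a)-\tfrac l2J_\rho(\mathbf q).
$$

Subtracting (7),

$$
f(i+1,a)-f(i,a+1)\ge-\big[p(i,a+1)-p(i,a)\big]-\tfrac l2J_\rho(\mathbf q).
$$

Take $a=a_0+d-1-i$ and sum over $0\le i<d$. The left side becomes $f(d,a_0)-f(0,a_0+d)$.

Now average over $0\le a_0<B$, where $B=\lceil\sqrt d\rceil$. For each $i$, the differences of $p$ telescope, so their total contribution is at most $E/(2B)$. Finally, (7) gives

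$$
f(d,a_0)\le f(d,0)+\frac{(B-1)E}{2d},\qquad f(0,a_0+d)\ge f(0,d).
$$

The two errors add up to at most $E/\sqrt d$. ∎

## C Proof of Proposition 1

Let $Q^\star$ be the law of the data under the minimizing prior, and let $P_0$ be the noise law. Csiszár (1975) shows that every law $Q$ in the convex set being minimized over satisfies

$$
\mathrm{KL}(Q\|P_0)\ge\mathrm{KL}(Q\|Q^\star)+\mathrm{KL}(Q^\star\|P_0).
$$

Equivalently, $\mathbb E_Q\log L^\star\ge\mathrm{KL}(Q^\star\|P_0)$. It remains to bound the minimum from below.

The problem is invariant under a common rotation of each shared factor, and under separate rotations of each personalized factor in each frame. Divergence is strictly convex, so $Q^\star$ is unique and invariant. We may therefore average the prior over these rotations.

Set $\rho_k=1$ for shared factors and $\rho_k=0$ for personalized factors. After averaging, every factor has the law of $\operatorname{polar}(G_{k,t})$ for an AR($\rho_k$) sequence. These sequences are independent of each other and of the cores.

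Replace each factor by $G_{k,t}$. By Lemma 3.1(b), this changes $\mathsf F$ by $o(E)$. Now apply Lemma 3.3 to modes $1,\dots,K$ in turn:

$$
\mathrm{KL}(Q^\star\|P_0)\ge\mathsf F(\zeta)-\frac12\sum_{k=1}^Kn_kJ_{\rho_k}(\mathbf q_k)-o(E),
\qquad
\zeta=\Big(\prod_{k=1}^Kq_{k,t}^{1/2}\,\mathcal C_t\Big)_{t\le s}.
$$

The error does not depend on the profiles. The signal $\zeta$ lies in a fixed space of dimension at most $m_0$, where $m_0=n_0$ for a shared core and $m_0=sn_0$ otherwise. Lemma 3.1(c) and (6) give

$$
2\mathsf F(\zeta)\ge q_0\,\mathbb E\|\zeta\|^2-m_0h(q_0).
$$

In Class I, take constant profiles and optimize. In Class II, take $q_0=1-1/\lambda$, which loses at most $E/\lambda+sn_0\log\lambda=o(E)$. ∎

## D Proof of Proposition 2

Let $x$ collect the entries of $\sqrt{d_k}X_k$ over the modes that are not frozen. Add the observation $\sqrt\tau\,x+Z'$ to the data.

The function $a(\tau)=\mathbb E\|\bar x\|^2$ is increasing and $O(d)$. Put $\tau_0=d^{-1/8}$ and $\eta=\tau_0^2$. By averaging, some $\tau\in[\tau_0,2\tau_0]$ satisfies

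$$
a'(\tau)\le Cd/\tau_0,\qquad a(\tau+\eta)-a(\tau)\le Cd\tau_0. \tag{8}
$$

Fix this $\tau$ and call the resulting data $\mathcal D$. Put $\hat Q_k=\bar X_k^\top\bar X_k$ and $Q_k=\mathbb E\hat Q_k$.

**Step 1: the posterior mean factors.** Let $A$ be any random array of bounded norm. Taking two independent posterior draws and applying Cauchy–Schwarz gives

$$
\big\|\mathbb E[(X_k-\bar X_k)\otimes A\mid\mathcal D]\big\|^2\le C\,\|\operatorname{Cov}(\operatorname{vec}X_k\mid\mathcal D)\|.
$$

By (8) and Lemma 3.1(a), the right side has mean $O((d\tau_0)^{-1/2})=o(1)$. Replacing the factors by their posterior means, one at a time, yields

$$
\mathbb E\|\bar\theta\|^2=\lambda^2\sum_t\mathbb E\big\|[\![\mathcal C^\circ;\bar V_{1,t},\dots,\bar V_{K,t}]\!]\big\|^2+o(d). \tag{9}
$$

**Step 2: $\hat Q_k$ concentrates.** Fix a unit vector $v$, and observe in addition $\sqrt{\eta d_k}\,X_kv+Z''$. Let $\ell$ be the resulting increase in the log-likelihood ratio. Both likelihood ratios come from orbit priors of energy $O(d)$, so $\operatorname{Var}\ell=O(d)$.

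Lemma 3.1(c) bounds the conditional mean of $\ell$ from below. Lemma 3.1(a) and (8) bound its mean from above:

$$
\mathbb E[\ell\mid\mathcal D]\ge\tfrac12\eta d_k\,v^\top\hat Q_kv,
\qquad
\mathbb E\ell\le\tfrac12\eta d_k\,(v^\top Q_kv+C\tau_0).
$$

It follows that

$$
\mathbb E\big(v^\top(\hat Q_k-Q_k)v\big)_+\le C\tau_0+\frac C{\eta\sqrt d}=o(1).
$$

The variable in parentheses is centered, and the matrices have fixed size. Hence $\mathbb E\|\hat Q_k-Q_k\|\to0$. With $Q_{k,t}=\mathbb E\bar V_{k,t}^\top\bar V_{k,t}$, equation (9) becomes

$$
\mathbb E\|\bar\theta\|^2=\lambda^2\sum_t\big\langle\mathcal C^\circ,[\![\mathcal C^\circ;Q_{1,t},\dots,Q_{K,t}]\!]\big\rangle+o(d). \tag{10}
$$

**Step 3: a tangent plane.** Fix matrices $H_k\succeq0$, and consider observing only the signals $\sqrt{d_k}X_kH_k^{1/2}$. By coupling with Gaussian matrices and Lemma 3.1(b), their divergence is

$$
\tfrac12\sum_kd_k\big[\operatorname{tr}H_k-\log\det(I+H_k)\big]+o(d).
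$$

By Lemma 3.1(a) with $z=(\theta,x)$, this value lies above the tangent plane at the channel that produces $\mathcal D$. The divergence of $\mathcal D$ is at least $\mathsf F(\theta)$. Therefore

$$
2\mathsf F(\theta)\le\mathbb E\|\bar\theta\|^2-\sum_kd_k\big[\operatorname{tr}(H_kQ_k)-\operatorname{tr}H_k+\log\det(I+H_k)\big]+o(d).
$$

Pass to a subsequence along which the $Q_k$ converge, and keep the same symbols for the limits. By (6), the supremum of the bracket over $H_k$ is $\operatorname{tr}h(Q_k)$. It is finite because $\mathsf F\ge0$. Thus

$$
2\mathsf F(\theta)\le\mathbb E\|\bar\theta\|^2-\sum_kd_k\operatorname{tr}h(Q_k)+o(d). \tag{11}
$$

**Step 4: rearrangement.** For $z\in(0,1)$, let $q_{k,t}(z)$ be the $\lceil zl_k\rceil$th largest eigenvalue of $Q_{k,t}$. Write $Q_{k,t}=\int_0^1P_k(u)\,du$, where $P_k(u)$ projects onto the eigenspaces with eigenvalues above $u$. Since the core is balanced,

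$$
\big\langle\mathcal C^\circ,[\![\mathcal C^\circ;P_1(u_1),\dots,P_K(u_K)]\!]\big\rangle\le\min_k\frac{\operatorname{rank}P_k(u_k)}{l_k}.
$$

The right side is the length of $\{z:q_{k,t}(z)>u_k\text{ for all }k\}$. Integrating over $u_1,\dots,u_K$ bounds the $t$th inner product in (10) by $\int_0^1\prod_kq_{k,t}(z)\,dz$.

Lemma 3.2(b) gives $\operatorname{tr}h(Q_k)\ge l_k\int_0^1J_{\rho_k}(\mathbf q_k(z))\,dz$ when $\rho_k<1$. For $\rho_k=1$, this holds with equality. Insert these bounds in (11). For every $z$, the integrand is at most $2\psi_\rho(s)$. ∎

## E Auxiliary Lemmas

The first lemma is the window reduction of Lai (1998).

**Lemma E.1.** Let a random $s$-frame signal $\theta$, with likelihood ratio $L$, be the start of an admissible anomaly with probability at least $c$. Suppose there is $B=B_d\ge1$ with $Bs/\gamma\to0$ and $\mathbb P(L(\theta+Z)>B)\to0$. Then $D\ge(1-o(1))(s+1)$.

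*Proof.* For any chart, some $\nu$ satisfies $\mathbb P(T\ge\nu)>0$ and $\mathbb P(T<\nu+s\mid T\ge\nu)\le s/\gamma$ in control. Otherwise $\mathbb P(T>js)<(1-s/\gamma)^j$ for all $j\ge1$, and the ARL would be less than $\gamma$.

Given $T\ge\nu$, the event $T<\nu+s$ is a randomized test on the next $s$ frames, of level at most $s/\gamma$. Its power against $\theta$ is at most $\mathbb P(L>B)+Bs/\gamma=o(1)$. Conditioning on admissibility multiplies this bound by at most $1/c$. Some admissible anomaly is therefore missed for $s$ frames with probability $1-o(1)$. ∎

For the second lemma, let $\theta,\theta'$ be independent draws from an orbit prior of energy $E\asymp d$. Put $R=\langle\theta,\theta'\rangle/E$. Given $\theta$, split the integral over $\theta'$ that defines $L(\theta+Z)$ as $L_{\le}+L_{>}$, according to whether $R\le\eta$ or $R>\eta$. Integrating over $Z$ gives

$$
\mathbb EL_{\le}=\mathbb E[e^{ER};R\le\eta]. \tag{12}
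$$

**Lemma E.2.** Suppose $\mathsf F(\beta\theta)=o(d)$ for a constant $\beta>1$. For each fixed $\eta>0$, there is $c>0$ such that $\mathbb P(L_>>e^{-cd})\le e^{-cd}$ for large $d$.

*Proof.* Let $Y'=\beta\theta+Z$, and let $L'$ be its likelihood ratio. By the definition of $L_>$,

$$
L(Y')\ge e^{(\beta-1)\eta E}L_> .
$$

Fix $\tau>0$. Since $\mathbb E[L(Y')/L'(Y')]=1$, we have $L(Y')\le e^{\tau d}L'(Y')$ except with probability $e^{-\tau d}$. By Lemma 3.1(d), $L'(Y')\le e^{\tau d}$ except with exponentially small probability. Choose $\tau$ with $4\tau d\le(\beta-1)\eta E$. ∎

We apply this to priors built from $p\ge3$ Haar matrices $X_k$ of height $\asymp d$ and fixed width. Let $W=\max_k\|X_k^\top X_k'\|_{\rm op}\le1$. Concentration on the sphere gives

$$
|R|\le W^p,\qquad\mathbb P(W>w)\le Ce^{-cdw^2}.
$$

On $\{R\le\eta\}$ we have $R\le\eta^{1/3}W^2$. For sufficiently small $\eta$, it follows that

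$$
\mathbb E[e^{ER_+};R\le\eta]=O(1),\qquad
\mathbb E\big[|ER|^3e^{ER_+};R\le\eta\big]=O(d^{3-3p/2}). \tag{13}
$$

## F Proof of Theorem 1

### F.1 Margins in the variational problem

For real $u\ge0$, put $\psi(u)=\Psi(u\lambda^2,u)$. This function is convex and vanishes at $0$. By (1), $\psi(u)>\kappa$ exactly when $u>\Delta$, so $\psi(\Delta)=\kappa$. Write $n_{\mathcal S}=\sum_{k\in\mathcal S}n_k$.

Since $h(q)\ge q^2/2$, condition (4) implies $n_k=O(\lambda^2)$ for every $k\in\mathcal P$. Lowering the shared coordinates of a near-maximizer in (4) to at most $1-c'$ gives

$$
\psi(u)\ge cu\lambda^2-Cn_{\mathcal S},\qquad\text{and hence}\qquad\Delta\lambda^2\le C(\kappa+n_{\mathcal S}). \tag{14}
$$

In the other direction,

$$
\max(1,\Delta)\,\lambda^2\ge c(\kappa+d). \tag{15}
$$

Indeed, $\Delta\lambda^2\ge2\kappa$ always. If some factor is personalized, then $\lambda^2\ge cd$. If none is, then $\Delta\lambda^2\ge\sqrt{n_1n_2}$.

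We need two more facts.

**Fact 1.** *If $u\ge1/2$, $\Psi(E,u)>0$ and $0<\delta\le1$, then $\Psi((1+\delta)E,u)\ge c_\delta d$.*

Take a point $q$ with positive value, and let $\Gamma(q)$ be the total cost subtracted in $\Psi$. Put $\eta=\delta/4$. If $\max(q_1,q_2)<\eta$, scale both coordinates up until the larger equals $\eta$. Since $x^2/2\le h(x)\le x^2/(2(1-x))$, in either case we obtain a point with

$$
E\prod_kq_k\ge(1-\eta)\Gamma(q),\qquad\Gamma(q)\ge c\eta^2d .
$$

At this point, $(1+\delta)E\prod_kq_k-\Gamma(q)\ge\delta\Gamma(q)/2$.

**Fact 2.** *Suppose some factor $j$ is shared and $u\lambda^2=O(d)$. For each $\varepsilon'\in(0,1)$ there is $\delta>0$ with*

$$
\Psi\big((1+\delta)u\lambda^2,u\big)\le(1-\varepsilon')\,\psi\big(u/(1-\varepsilon')\big).
$$

We may assume the left side is positive. Its maximizer is then interior and satisfies $n_jq_j^2/(1-q_j)=(1+\delta)u\lambda^2\prod_kq_k$. Treating $q_j\le1/2$ and $q_j>1/2$ separately gives $n_jh(q_j)\ge cu\lambda^2\prod_kq_k$. For $\delta\le c\varepsilon'$, the gain from the extra energy is at most an $\varepsilon'$ fraction of the shared cost. This is the stated inequality.

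### F.2 Upper bound

Let $s=\lceil(1+\varepsilon)\Delta\rceil$ and $E=s\lambda^2$. By (15), $E\ge c(\kappa+d)$. Convexity gives $\psi(s)\ge(1+\varepsilon)\kappa$. We claim that also $\psi(s)\ge cE$.

* If $E$ exceeds a large multiple of $\kappa+n_{\mathcal S}$, use (14).
* Otherwise, if $\kappa\ge n_{\mathcal S}$, use $\psi(s)\ge\kappa$.
* In the remaining case, $n_{\mathcal S}\asymp E\asymp d$, so some factor is shared. Put $u=s/(1+\varepsilon/2)>\Delta$. Then $\psi(u)>0$, and Facts 1 and 2, with $1-\varepsilon'=u/s$, give $\psi(s)\ge cd$.

Hence $\psi(s)-\kappa\ge cE$. Run Algorithm 1 with design energy $E_0=(1-\eta)E$, for a small constant $\eta$. By Proposition 1, the mean of $\log L^\star$ on $\Omega$ is at least $\log(2\gamma)+\delta E_0$, for some constant $\delta>0$.

Consider a window whose anomaly has energy $e\ge E_0$. The mean of $\log L^\star$ is convex in the amplitude of the anomaly, and it is nonpositive at amplitude zero. It is therefore at least $\sqrt{e/E_0}\,(\log(2\gamma)+\delta E_0)$. By Gaussian concentration, the window fails to alarm with probability at most $\exp(-\delta^2e/2)$.

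By (2), the first $j$ disjoint windows from the onset have total energy at least $jE$. Those with energy at least $E_0$ carry a total of at least $\eta jE$. Their noises are independent of each other and of the past. The delay is thus at most

$$
s\sum_{j\ge0}\exp(-\delta^2\eta jE/2)=(1+o(1))s .
$$

### F.3 Lower bound

Let $s=\lceil(1-\varepsilon)\Delta\rceil-1$. Since $D\ge1$, we may assume $s\ge1$. Then $s\asymp\Delta$, and (14) and (15) give $E=s\lambda^2\asymp\kappa+d$.

For a small constant $\delta>0$,

$$
\Psi((1+\delta)E,s)\le(1-\varepsilon/2)\kappa . \tag{16}
$$

If $E=O(\kappa)$, this follows from $\psi(s)\le(1-\varepsilon)\kappa$. Otherwise, along a subsequence, $\kappa=o(d)$ and $E\asymp d$. In that case (14) shows that some factor is shared, and Fact 2 applies.

**The prior.** Put $m_k=n_k$ for $k\in\mathcal S$ and $m_k=sn_k$ for $k\in\mathcal P$. Every $m_k$ is $O(E)$. Freeze the parts with $m_k=o(E)$, using $\mathcal C^\circ$ for a frozen core. Dropping these parts from $\Psi$ changes it by $o(E)$, as one sees by taking their coordinates close to $1$.

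We construct an orbit prior of energy $E'=(1+\delta/2)E$ in four cases.

1. *All factors are shared and the core is frozen.* Use a constant anomaly whose unfrozen factors are Haar. Averaging the frames reduces this to one frame of energy $E'$.

2. *All factors are shared and the core is not frozen.* Then the core is personalized and $s\asymp E$. Take the unfrozen factors to be Haar. Let $\operatorname{vec}\mathcal C_t$ be $\sqrt{E'/n_0}$ times row $t$ of a Haar $s\times n_0$ matrix. The window is one Tucker tensor of order $K+1$. Its core is a reshaping of $I_{n_0}/\sqrt{n_0}$, which is balanced.

3. *Some factor is personalized and $s$ is bounded.* The core is frozen. Use the prior of Proposition 2, with $\rho_k=1$ for shared factors and $\rho_k=0$ for personalized factors.

4. *Some factor is personalized and $s\to\infty$.* The core and the shared factors are frozen. Draw the unfrozen factors independently from Haar measure in each frame. Divergence is then additive over frames.

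In cases 1, 3 and 4, condition (2) holds. In case 2, write the Haar matrix as $\operatorname{polar}(G)$, where $G$ has standard Gaussian rows $\xi_t$. Its $t$th row has energy at least $\|\xi_t\|^2/\|G\|_{\rm op}^2$, and $\|G\|_{\rm op}^2/s\to1$ in probability. The random walk with increments $(1+\delta/4)\|\xi_t\|^2/n_0-1$ has positive drift, so it stays nonnegative forever with positive probability. Thus (2) holds up to time $s$ with probability bounded away from zero. In all cases the anomaly can be continued admissibly after time $s$.

Let $\beta^2=(1+\delta)/(1+\delta/2)$. Apply Proposition 2 with scale $E$ in place of $d$ in cases 1–3, and to a single frame with scale $\lambda^2$ in case 4. With (16), this gives

$$
\mathsf F(\theta)\le\mathsf F(\beta\theta)\le(1-\varepsilon/2)\kappa+o(\kappa+d). \tag{17}
$$

**The case $\kappa\ge cd$.** By Lemma 3.1(d), $L\le\gamma^{1-\varepsilon/4}$ with probability tending to one. Since $\lambda\ge d^{-C}$, we have $\log s=o(\kappa)$. Lemma E.1 applies.

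**The case $\kappa=o(d)$.** Here $E\asymp d$, no factor is frozen, some factor is shared, and case 4 does not occur. Since $s/\gamma\to0$, it suffices by Lemma E.1 to show that $L(\theta+Z)$ is bounded in probability.

If the prior involves at least three Haar matrices, this follows from (17), Lemma E.2, (12) and (13).

Otherwise $K=2$ and the core is frozen. Balance forces $l_1=l_2=l$, and we may take $\mathcal C^\circ=I/\sqrt l$. Evaluate (16) at $q_0=1-\eta$ and $q_k=\eta\sqrt{d/m_k}$ for $k=1,2$. Letting $d\to\infty$ and then $\eta\to0$ gives

$$
(1+\delta)E\le(1+o(1))\sqrt{m_1m_2}.
$$

Now $\mathbb EL(\theta+Z)=\mathbb E\exp\langle\theta,\theta'\rangle$. If $X=\operatorname{polar}(G)$ and $G$ has $N(0,1/d_k)$ entries, then $\mathbb E[G\mid X]=c_dX$ with $c_d\to1$. By Jensen's inequality, replacing each Haar matrix in $\theta'$ by $G/c_d$ can only increase the expectation.

Because one factor is shared, after this replacement $\langle\theta,\theta'\rangle$ has the law of $a\langle\xi,\xi'\rangle$. Here $\xi,\xi'$ are independent standard Gaussian vectors in $\mathbb R^{l^2}$, and

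$$
a=(1+o(1))\frac{E'}{\sqrt{m_1m_2}}\le1-c .
$$

Hence $\mathbb EL(\theta+Z)\le(1-a^2)^{-l^2/2}=O(1)$. ∎

## G Proof of Theorem 2

Put $N=d_1\cdots d_K$ and $b=\lambda^2/N$. Then $Nb^2\asymp d^{2-K}\to0$. Fix $\varepsilon\in(0,1/2)$.

**Upper bound.** We use Lemma 8.1 of Birgé (2001). If $X$ is chi-square with $m$ degrees of freedom and noncentrality $e$, each of the events

$$
X\ge m+e+2\sqrt{(m+2e)x}+2x,\qquad X\le m+e-2\sqrt{(m+2e)x}
$$

has probability at most $\exp(-x)$.

Take $s=\lceil4(1+\varepsilon)N\kappa/\lambda^4\rceil$. Stop when the sum of squares over the last $s$ frames exceeds $sN+(1-\varepsilon/4)s\lambda^2$. By the first bound, the false-alarm probability per window is at most $1/(2\gamma)$ for large $d$.

If the first $j$ disjoint windows from the onset all fail, their total sum of squares is at most $j$ times the limit. By (2), its noncentrality is at least $js\lambda^2$. A chi-square variable increases stochastically with its noncentrality, so the second bound gives probability at most $e^{-cj\kappa}$. The delay is at most $(1+o(1))s$.

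**Lower bound.** Use independent frames, each with core $\lambda\mathcal C^\circ$ and Haar factors. Let $Q$ be the law of one noisy frame $Y$, and let $P_1=N(0,(1+b)I_N)$. We first show that

$$
\mathrm{KL}(Q\|P_1)=o(Nb^2). \tag{18}
$$

Since $\lambda^2\le(1-c)\lambda_\star^2$, Proposition 2 verifies the hypothesis of Lemma E.2. Put $L_1=dP_1/dP_0$, and split $M=L/L_1$ as $M_\le+M_>$ accordingly. We have

$$
\log L_1(Y)=\frac{b\|Y\|^2}{2(1+b)}-\frac N2\log(1+b).
$$

Except with probability $e^{-d}$, $\|Y\|^2\ge N-2\sqrt{Nd}$. Since $K\ge3$, this implies $\log L_1\ge-C$. Thus $M_>$ is exponentially small outside an exponentially unlikely event. On that event we use Cauchy–Schwarz and the fact that $\mathbb E(\log M)^2$ is at most polynomial in $d$. Elsewhere we use $\log M\le M-1$. This gives

$$
\mathrm{KL}(Q\|P_1)\le\mathbb EM_\le-1+e^{-cd}.
$$

With $a=(1+b)/(1+2b)$, a Gaussian integral gives

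$$
\mathbb EM_\le=\big((1+b)a\big)^{N/2}e^{(a-1)\lambda^2}\;\mathbb E[e^{a\lambda^2R};R\le\eta].
$$

The prefactor equals $1-\frac12Nb^2+o(Nb^2)$. Haar invariance in every mode gives $\mathbb ER=0$ and $\mathbb ER^2=1/N$. Use $e^x\le1+x+x^2/2+|x|^3e^{x_+}$, whose quadratic part is positive, together with (13). The last expectation is then at most

$$
1+\tfrac12Nb^2+O(d^{3-3K/2})=1+\tfrac12Nb^2+o(Nb^2).
$$

The leading terms cancel, which proves (18).

Now take $s=\lfloor4(1-\varepsilon)N\kappa/\lambda^4\rfloor$. The log-likelihood ratio of the window is $\sum_t\log M(Y_t)+\sum_t\log L_1(Y_t)$.

The first sum has mean $o(\kappa)$ by (18). Its negative part has mean at most $1$, as for any log-likelihood ratio under its numerator. It is therefore $o(\kappa)$ in probability. The second sum has mean $\frac12sN(b-\log(1+b))=(1-\varepsilon+o(1))\kappa$ and variance $O(\kappa)$.

Since $\log s=o(\kappa)$, Lemma E.1 applies with $B=\gamma^{1-\varepsilon/2}$. ∎

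## H Proof of Theorem 3

**The information rate.** Lemma 3.2(c) gives $\psi_\rho(s)\le s\iota$. A constant profile costs $h(q)+(s-1)j_\rho(q,q)$. For $\rho_k<1$, near-maximizers of $\iota$ have $q_k$ bounded away from $1$, because $j_{\rho_k}(q,q)\to\infty$ as $q\to1$. For $\rho_k=1$, we may lower $q_k$ to at most $1-\eta$. Hence, for every $\eta>0$,

$$
s(\iota-C\eta d)-C_\eta d\le\psi_\rho(s)\le s\iota . \tag{19}
$$

**Concentration.** Let all cores be deterministic with norm $\lambda$, and put $E=s\lambda^2$. Let each factor be either deterministic or the polar factor of an AR sequence. Assume that $s$ is bounded, or that all the random factors have $\rho_k<1$. We claim that every $\sqrt E$-Lipschitz function $\Lambda$ satisfies

$$
\mathbb E\,|\Lambda(\theta+Z)-\mathbb E\Lambda(\theta+Z)|=o(E), \tag{20}
$$

uniformly in the deterministic parts.

To see this, replace $\operatorname{polar}(G)$ by the matrix obtained from $G$ by capping its singular values at $1$. This changes $\theta$ by $o(\sqrt E)$ in $L^2$. Capping is the Euclidean projection onto a convex set, so the new signal is an $O(\lambda)$-Lipschitz function of the AR variables. Their covariance has operator norm $O(1/d)$. The Gaussian Poincaré inequality bounds the new variance by $O(E+E\lambda^2/d)=O(E)$, which proves (20).

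**Upper bound.** Take $s=s_\rho((1+\varepsilon)\kappa)$. By (19), $E=O(\kappa)$. Proposition 1 and (20) show that a window fails to alarm with probability at most some $\alpha_d\to0$, uniformly on $\Omega$.

The same bound holds when $\|\mathcal C_t\|\ge\lambda$. Indeed, by uniqueness of $Q^\star$, the convex set $\{L^\star<2\gamma\}$ is invariant under changing the sign of any one frame. By Anderson's (1955) theorem, the Gaussian measure of a symmetric convex set cannot increase as the mean moves outward along a ray. Apply this to each frame in turn, conditionally on the drift and the other frames.

Successive windows are dependent through the drift. Theorem 1 of Chen, Dafnis and Paouris (2015) concerns a centered Gaussian vector with blocks $\xi_i$, whose covariance is at most $p$ times its block-diagonal part. It gives $\mathbb E\prod_if_i(\xi_i)\le\prod_i\|f_i(\xi_i)\|_{L^p}$ for nonnegative $f_i$.

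For $\rho<1$, the eigenvalues of $\Sigma_\rho$ lie between $(1-\rho)/(1+\rho)$ and its reciprocal. A constant $p$ therefore works for the drift and noise variables of disjoint windows. The first $j$ windows all fail with probability at most $\alpha_d^{j/p}$, and the delay is at most $(1+o(1))s$.

**Lower bound.** We show that for every $s=s_d\ge1$, some admissible prior satisfies

$$
\log L(\theta+Z)\le\psi_\rho(s)+o(sd)\quad\text{with probability tending to one.} \tag{21}
$$

Use the core $\lambda\mathcal C^\circ$ in every frame. By (20), it suffices to bound $\mathsf F(\theta)$.

If $s$ is bounded, let every factor be the polar factor of an AR($\rho_k$) sequence. For $\rho_k<1$, such a sequence has the form (3) with a Gaussian matrix in place of $X_k$. Lemma 3.1(b) and Proposition 2 give the bound.

If $s\to\infty$, freeze the shared factors and draw the others as before. Fix a large integer $B$, and condition on the AR matrices at multiples of $B$. By convexity, this can only increase the average divergence. It also makes the intervening blocks independent.

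Each conditioned frame contributes $\lambda^2/2$, and an incomplete last block contributes $O(Bd)$. A complete block contributes its unconditioned divergence, plus the mutual information between its data and the two bordering sets of AR matrices. By the bounded case and (19), the first term is at most $B\iota+o(d)$. By the Markov property and data processing, the second is at most

$$
-\sum_{k:\rho_k<1}n_k\log(1-\rho_k^2)=O(d).
$$

Thus $\mathsf F(\theta)\le s\iota+Csd/B+o(sd)$. Letting $B$ grow and using (19) proves (21).

For part (a), take $s=s_\rho((1-\varepsilon)\kappa)-1$, which we may assume is positive. Then $sd=O(\kappa)$ and $\psi_\rho(s)<(1-\varepsilon)\kappa$. Lemma E.1 and (21) give the lower bound. When $\kappa/d\to\infty$, (19) gives $s_\rho(x)\sim x/\iota$ for $x\asymp\kappa$, and hence $D\sim\kappa/\iota$.

For part (b), take $s=\lceil A\kappa/d\rceil$ for any constant $A$. Then $\psi_\rho(s)\le s\iota=o(\kappa)$. Lemma E.1 and (21) give $D\ge(1-o(1))A\kappa/d$. Since $A$ is arbitrary, the claim follows. ∎
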